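\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hin}{\mathrm{H}_{\mathrm{IN}}}
\newcommand{\hout}{\mathrm{H}_{\mathrm{OUT}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Sharp Threshold in the Privacy Risk of Synthetic Data\\ from Learned Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structure of a graphical model is usually learned from the same sensitive data as its parameters, and what gets published is often a synthetic dataset drawn from the model. The known formula for the power of membership inference (tracing) attacks on graphical models takes the structure as given and the parameters as public. It accounts neither for the search over structures nor for the number of synthetic records.

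We determine the asymptotically optimal attack on the whole pipeline, for maximum likelihood search over Bayesian networks that can represent a weakly dependent population with $m$ attributes. Each edge that the population does not need leaks as much as $2\log m$ parameters. Synthetic data passes this leakage on in an \emph{all-or-nothing} way. With $n$ training records, $(1-\eps)n$ synthetic records leave every attack no better than guessing, while $(1+\eps)n$ reveal as much as the model itself. Behind this threshold is a finite-sample bound on the leakage of synthetic data that holds for \emph{every} generative learner and \emph{every} population.
\end{abstract}

\section{Introduction}

How many synthetic records can be published before they betray the real ones? A data holder fits a generative model to $n$ sensitive records and releases $N$ samples from it. An adversary who holds a target record tries to decide whether that record was used in training. This is a tracing, or membership inference, attack \cite{homer,sankararaman,dwork}. We measure it by its power $\beta$ (true positive rate) at a given error $\alpha$ (false positive rate).

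Murakonda, Shokri and Theodorakopoulos \cite{mst} asked for a prediction of the best attack that is available before any model is trained. For a Bayesian network with a given graph $G$ and $C(G)$ published parameters, they derived the approximation
\begin{equation}\label{eq:mst}
z_\alpha+z_{1-\beta}\approx\sqrt{C(G)/n},
\end{equation}
where $z_p=\Phi^{-1}(1-p)$ and $\Phi$ is the standard normal distribution function.

Two common steps lie outside \eqref{eq:mst}. The graph is chosen by looking at the training data, which adds leakage. The model is then withheld in favor of synthetic records, which removes some. Attacks on this pipeline succeed in experiments \cite{stadler,domias,tamis}, but an experiment cannot show that a stronger attack does not exist. Nor can it certify a release size that was not tested.

\paragraph*{\bf\em Contributions}
We \textbf{compute the optimal attack on a network whose structure is learned}. Suppose the search allows $s$ more edges than the population needs. Under the assumptions of Section~\ref{sec:theory}, the right side of \eqref{eq:mst} becomes $\sqrt{2s\log m/n}$. The attack can be nearly perfect at pool sizes for which the parameter count predicts no leakage.

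Our main finding is a \textbf{sharp threshold at $N=n$}. Below it, the synthetic data is asymptotically useless to every attacker. Above it, refitting the model to the synthetic data is as good as seeing the original model. If the attacker already knows $k$ members, the threshold moves to $N+k=n$ (Theorem~\ref{thm:bn}). In the simplest case we also resolve the transition window. At the customary choice $N=n$, exactly half of the squared signal leaks (Theorem~\ref{thm:window}).

The threshold is not special to graphs. We prove a \textbf{finite-sample bound for every generative learner} (Theorem~\ref{thm:bound}). For $N<n$, it charges the learner only for the part of its stored information that did not raise its training likelihood. It covers posterior sampling in any model family, with or without hidden variables. It also yields the threshold for a general class of learners whose training gain matches their description length (Theorem~\ref{thm:general}).

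\section{Graphical Models with Learned Structure}\label{sec:models}

A Bayesian network $\langle G,\theta\rangle$ on $\{0,1\}^m$ is a distribution $\prod_j\Pr[x_j\mid x_{Pa_j};\theta]$, where $Pa_j$ is the set of parents of node $j$ in a directed acyclic graph $G$. If every node has at most $\eta$ parents, the number of parameters is $C(G)\le2^\eta m$. The \emph{skeleton} of $G$ is the underlying undirected graph.

Let the population be a network $P=\langle G_0,\theta_0\rangle$. The learner returns a network $\hat Q=\langle\hat G,\hat\theta\rangle$ of maximum likelihood among those with at most $\eta$ parents per node. We treat three search spaces.
\begin{itemize}
\item \textbf{Ordered search:} all such graphs consistent with a given topological order of $G_0$.
\item \textbf{Chow--Liu search} \cite{chowliu}: all such graphs, when $\eta=1$.
\item \textbf{Unrestricted search:} all such graphs, for any $\eta$, when $G_0$ has no edges.
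\end{itemize}
The number of \textbf{spare edges} is $s=\eta m-|E(G_0)|$.

\section{Problem Statement}

The definitions here apply to any population $P$ with full support on a finite set. The \emph{pool} $X^n=(X_1,\dots,X_n)$ consists of independent records from $P$. A possibly randomized learner turns the pool into a distribution $\hat Q$. It receives the records in random order, so they are exchangeable given its output. Given the pool and this output, the \emph{synthetic records} $Y_1,Y_2,\dots$ are independent draws from $\hat Q$. The data holder releases either the model or $Y^N=(Y_1,\dots,Y_N)$.

\subsection{Membership Inference against Models and Synthetic Data}

The attacker knows $P$ and the learning algorithm. It sees the release, $k\ge0$ known members $X^k$, and a target $x$. It must decide between two hypotheses.
\begin{itemize}
\item $\hout$: the target is a fresh record from $P$.
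\item $\hin$: the target is $X_n$, which stands for a random member outside the $k$ known ones.
\end{itemize}
Our upper bounds hold for all attacks, whatever their running time. Two attacks will be optimal. The \emph{likelihood ratio attack} thresholds $\log(Q(x)/P(x))$, where $Q$ is the released model with rounded parameters. The \emph{retraining attack} does the same with a model fitted by maximum likelihood to the $N+k$ records it has seen. For networks, it fits over those close to $P$, as specified in Appendix~\ref{app:class}.

\section{Theoretical analysis - Power of the optimal attack}\label{sec:theory}

We let $m\to\infty$. The constants $c>0$, $d\ge2$ and $\eta\ge1$, and a function $\psi$ with $\psi(r)\to0$ as $r\to\infty$, stay fixed. Logarithms are natural. We assume the following about the population.
\begin{itemize}
\item[(A1)] All conditional probabilities in $\theta_0$ lie in $[c,1-c]$. For each edge $a\to j$ of $G_0$, flipping $x_a$ changes $\Pr[x_j=1\mid x_{Pa_j}]$ by at least $c$, for some value of the other parents.
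\item[(A2)] Each node of $G_0$ has at most $\eta$ parents and at most $d$ neighbors, and $s\ge cm$.
\item[(A3)] If two sets of at most $2\eta$ nodes are at distance at least $r$ in the skeleton of $G_0$, their joint law is within $\psi(r)$ in total variation of the product of their laws.
\end{itemize}
Given (A1), condition (A3) holds for independent attributes, for Markov chains of fixed order, and for forests.

\begin{theorem}\label{thm:bn}
Assume (A1)--(A3) and use any search of Section~\ref{sec:models}. Let
\[
\frac{2s\log m}{n}\to\mu^2,\qquad 0<\mu<\infty,\qquad \limsup\frac kn<1 .
\]
Fix $\alpha\in(0,1)$, and let $\beta$ be the largest power of any attack with error $\alpha$.
\begin{enumerate}
\item[(a)] If $\langle\hat G,\hat\theta\rangle$ is released, even together with its count tables, then $z_\alpha+z_{1-\beta}\to\mu$. The likelihood ratio attack attains this limit.
\item[(b)] If $Y^N$ is released and $\limsup (N+k)/n<1$, then $\beta\to\alpha$.
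\item[(c)] If $Y^N$ is released and $\liminf (N+k)/n>1$, then $z_\alpha+z_{1-\beta}\to\mu$. The retraining attack attains this limit, in polynomial time for ordered search.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
Describing the learned model takes about $s\log m$ nats, almost all spent on naming the spare edges. By choosing these edges well, the search raises the training log-likelihood by the same amount. Theorem~\ref{thm:general} turns this equality into the threshold, and a martingale central limit theorem gives the curve. Appendix~\ref{app:bn} has the full proof.
\end{proof}

The next result describes the boundary between (b) and (c). It is proved in Appendix~\ref{app:window}.

\begin{theorem}\label{thm:window}
In Theorem~\ref{thm:bn}, take $P$ uniform, ordered search with $\eta=1$, and $k=0$. Release $N=\lfloor n(1+u\sqrt{2/\log m})\rfloor$ synthetic records, with $u\in\mathbb R$ fixed. Then
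\[
z_\alpha+z_{1-\beta}\to\mu\sqrt{\Phi(u)} .
\]
In particular, the limit at $N=n$ is $\mu/\sqrt2$.
\end{theorem}

\subsection{A bound for every generative learner}

We now drop all assumptions on the population and the model. A \emph{description} of the learner's output is a random variable $W$, produced together with $\hat Q$, that indexes a fixed family of distributions $R_w$. One may take $W=R_W=\hat Q$, or let $W$ hold rounded parameters. Put
\[
\ell_w=\log(R_w/P),\qquad \kappa=\E\KL(\hat Q\,\|\,R_W),
\]
and define the \textbf{slack}
\begin{equation}\label{eq:slack}
\Delta=\underbrace{I(W;X^n)}_{\text{information stored}}-\underbrace{n\E\ell_W(X_1)}_{\text{training gain}}+\underbrace{n\kappa}_{\text{rounding cost}} .
\end{equation}
The slack is never negative (Lemma~\ref{lem:slack}). With $\hat\ell=\log(\hat Q/P)$, define also the tail term $\tau_B=\E[\hat\ell(Y_1)\mathbf 1\{\hat\ell(Y_1)>B\}]$. It vanishes if $\hat Q\le e^BP$.

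\begin{theorem}\label{thm:bound}
Take any population, learner and description, any $B\ge0$, and $1\le N\le n-k-2$. Every attack on $Y^N$ satisfies
\[
2(\beta-\alpha)^2\le I(X_n;X^k,Y^N)\le\frac{4(2+B)\Delta+N\tau_B}{\big(\sqrt{n-k}-\sqrt N\big)^2}.
\]
\end{theorem}

\begin{proof}[Proof outline]
A small slack means that the pool looks like a sample from the trained model. We trade the synthetic records for real ones, one at a time, at an exchange rate $\lambda>1$. If the pool does not run out, we end with real records only, and these are exactly independent. The cost of all the trades is controlled by $\Delta$. Appendix~\ref{app:bound} has the full proof.
\end{proof}

\begin{corollary}\label{cor:bayes}
Let $\hat Q=Q_\theta$, where $\theta$ is drawn from the posterior under any prior $\pi$ on any family $\{Q_\theta\}$. Then Theorem~\ref{thm:bound} applies with, for every $\eps\ge0$,
\[
\Delta\le\KL\Big(P^n\,\Big\|\int Q_\theta^n\,d\pi\Big)\le n\eps-\log\pi\{\theta:\KL(P\|Q_\theta)\le\eps\}.
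\]
\end{corollary}

No such bound holds for the model itself. Let $P$ be uniform, and under the prior let $Q_\theta$ be uniform on a random half of the domain. The middle term tends to zero as the domain grows, and $\tau_{\log2}=0$. Yet the model exposes every member at error $1/2$.

Call a sequence of learners \textbf{saturating} at rate $D\in(0,\infty)$ if, as $n\to\infty$, there are descriptions in finite sets $\cW$ such that:
\begin{itemize}
\item[(S1)] $\log|\cW|\le(D+o(1))n$, \ $\E\ell_W(X_1)\ge D-o(1)$, \ and $\kappa\to0$;
\item[(S2)] $\E_P e^{2|\log(Q/P)|}=O(1)$, uniformly over $Q=R_w$, $w\in\cW$, and over all values $Q$ of $\hat Q$.
\end{itemize}

\begin{theorem}\label{thm:general}
Consider a saturating learner, with $N=O(n)$ and $\limsup k/n<1$.
\begin{enumerate}
\item[(a)] Given $(W,X^k,Y^N)$, the law of a member is within $o(1)$ of $R_W$ in expected total variation. Hence thresholding $\ell_W(x)$ is optimal up to $o(1)$ for an attacker who sees all three.
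\item[(b)] If $\limsup(N+k)/n<1$, every attack on $Y^N$ has $\beta\le\alpha+o(1)$.
\item[(c)] If $\liminf(N+k)/n>1$, let $\tilde W\in\cW$ maximize the likelihood of $(X^k,Y^N)$, with ties broken in a fixed order. Then $\ell_{\tilde W}(x)-\ell_W(x)\to0$ in probability under both hypotheses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}.

\subsection{Insights from the threshold}

\begin{itemize}
\item \textbf{The search leaks more than the parameters.} In Theorem~\ref{thm:bn}, $C(\hat G)/n\to0$. The area under the ROC curve of the attack on the model nevertheless tends to $\Phi(\mu/\sqrt2)$, and $\mu$ is arbitrary. So \eqref{eq:mst} should not be applied to a graph learned from the pool.
\item \textbf{Audits do not extrapolate in $N$.} Two releases of $0.6n$ records from one model are each asymptotically harmless. Together they are as revealing as the model.
\item \textbf{A synthetic record is worth one real record.} The threshold depends only on $N+k$. Against an attacker who knows almost the whole pool, as in differential privacy, the safe range all but disappears.
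\end{itemize}

These results have limits. They concern a random member and do not give differential privacy. The condition $N<n$ protects only when the slack and the tail term are small, so it does not make resampling the pool safe. Theorem~\ref{thm:bn} does not cover underfitted models or penalized scores. The error terms in its proof decay slowly, and the window in Theorem~\ref{thm:window} has relative width of order $1/\sqrt{\log m}$. For moderate $m$ one should expect a gradual transition.

\section{Related Work}

Tracing from independent marginals was introduced in \cite{homer} and analyzed in \cite{sankararaman,dwork,azize}. Murakonda et al.\ \cite{mst} carried the likelihood ratio statistic over to Bayesian networks with a given graph, and we use their statistic. Oakley et al.\ \cite{oakley} use a network as the attacker's model of the population. Bafna and Ullman \cite{bafna} showed that reporting the largest column means permits tracing, with a factor logarithmic in the number of candidates. Theorem~\ref{thm:bn}(a) finds this effect in structure learning and gives its exact curve. The cost $2\log m$ per selected variable is familiar from regression \cite{foster}. That stored information bounds selection bias is shown in \cite{russo}, and our slack is the gap in an inequality of that type.

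The density ratio attack on synthetic data is due to van Breugel et al.\ \cite{domias}. Andrey, Le Bars and Tommasi \cite{tamis} combine it with relearning the graph, and evaluate it at $N=n$. Our retraining attack is a version of theirs. What we add is its optimality above the threshold and the failure of all attacks below it. Guarantees that depend on the release size are known for GANs \cite{lin}, for noisy linear generators \cite{pierquin,pierquin2}, and for noisy gradient descent in fixed dimension \cite{minshen}. To our knowledge, no earlier work proves a threshold at the size of the training set.

Several ideas come from information theory. That samples from a random codeword look like noise above a critical rate is the soft covering phenomenon \cite{wyner,hanverdu}. All-or-nothing transitions are known in planted inference \cite{reeves}. In those settings the hidden object has a prescribed law. Here it is the output of a learner, and the question concerns one of the learner's inputs. Appendix~\ref{app:window} uses an area argument in the style of \cite{measson}. Lemma~\ref{lem:triangle} extends a standard comparison of Kullback--Leibler and Hellinger distances \cite{birge}. We also use the soft maximum form of Lindeberg's method \cite{chatterjee} and the Fourier argument of Hal\'asz \cite{halasz}.

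\section{Summary}

When the structure of a Bayesian network is learned by maximum likelihood, its spare edges determine the power of the optimal tracing attack. Synthetic data hides this leakage until the attacker holds as many records as the learner did, and then reveals all of it. The same threshold holds for every saturating learner, and its protective side follows from an inequality valid for all generative learners.

\appendix

\section{Table of Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$n,\ N,\ k$ & numbers of pool records, synthetic records and known members\\
$m,\ \eta,\ s$ & numbers of attributes, allowed parents and spare edges\\
$P,\ \hat Q$ & population and trained model\\
$W,\ R_W,\ \ell_W$ & description, its distribution, and $\log(R_W/P)$\\
$\Delta,\ \kappa,\ \tau_B$ & slack, rounding cost per record, tail term\\
$\Law(\cdot\mid\cdot),\ H,\ I$ & conditional law, entropy, mutual information\\
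$d_H^2(F,F')$ & $\sum_x(\sqrt{F(x)}-\sqrt{F'(x)})^2$, which is at most $\KL(F\|F')$\\
\bottomrule
\end{tabular}
\end{center}

\section{Derivation of the finite-sample bound}\label{app:bound}

We may assume that $\Delta$ is finite.

\begin{lemma}\label{lem:slack}
Let $\Delta_N=\max(1,N/n)\Delta$. Then $n\kappa\le\Delta$, and
\begin{equation}\label{eq:joint}
\E\KL\big(\Law(X^n,Y^N\mid W)\,\|\,R_W^{n+N}\big)\le\Delta_N .
\end{equation}
The numbers $\delta_a=\E\KL(\Law(X_n\mid W,X^a,Y^N)\|R_W)$, $0\le a<n$, are nondecreasing and sum to at most $\Delta_N$. In particular, $\delta_k\le\Delta_N/(n-k)$.
\end{lemma}

\begin{proof}
Since $X^n\sim P^n$,
\begin{equation}\label{eq:identity}
0\le\E\KL\big(\Law(X^n\mid W)\,\|\,R_W^n\big)=I(W;X^n)-n\E\ell_W(X_1)=\Delta-n\kappa .
\end{equation}
By convexity, $\E\KL(\Law(Y^N\mid X^n,W)\|R_W^N)\le N\kappa$. Adding the two gives \eqref{eq:joint}. Convexity also shows that $\delta_a$ is nondecreasing. By exchangeability, $X_n$ may be replaced by $X_{a+1}$ in $\delta_a$. The chain rule, with $Y^N$ revealed first, then bounds $\sum_a\delta_a$ by the left side of \eqref{eq:joint}.
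\end{proof}

Let $\phi(u)=u\log u-u+1$ and $\chi(u)=\phi(u)-\phi(\min(u,e^B))$. The function $\chi$ is convex, and $\chi(u)\le u\log u\cdot\mathbf 1\{u>e^B\}$.

\begin{lemma}\label{lem:triangle}
For any distributions $F,F'$ and any $\lambda>1$,
\[
\KL(F\|P)\le\lambda\KL(F'\|P)+\frac{\lambda}{\lambda-1}(2+B)\,d_H^2(F,F')+\E_P\chi(F/P).
\]
\end{lemma}

\begin{proof}
Let $f(y)=\sqrt{\phi(\min(y^2,e^B))}$ for $y\ge0$. At $y^2=e^t$ with $0\neq t<B$, we have $f'(y)^2=t^2/(t-1+e^{-t})$. For $t<0$ this is at most $2$. For $t>0$ it is at most $2+t$, because $t-2+(2+t)e^{-t}$ vanishes at $0$ and is increasing. So $f$ is $\sqrt{2+B}$-Lipschitz. Using $(p+q)^2\le\lambda p^2+\frac{\lambda}{\lambda-1}q^2$ and $f(\sqrt v)^2\le\phi(v)$, we get
\[
\phi(u)-\chi(u)=f(\sqrt u)^2\le\lambda\phi(v)+\frac{\lambda}{\lambda-1}(2+B)(\sqrt u-\sqrt v)^2 .
\]
Take $u=F/P$ and $v=F'/P$, and integrate against $P$.
\end{proof}

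Define $g(a,b)=\KL(\Law(X^a,Y^b)\,\|\,P^{a+b})$, and extend it to real $a\in[0,n]$ by linear interpolation. Then $g(a,0)=0$. For integer $a$, the chain rule and exchangeability give
\begin{equation}\label{eq:increment}
g(a+1,b)-g(a,b)=I(X_n;X^a,Y^b).
\end{equation}
This is nondecreasing in $a$, so $g(\cdot,b)$ is convex.

\begin{lemma}[Trading synthetic records for real ones]\label{lem:trade}
If $\lambda>1$, $a\ge0$ and $a+\lambda b\le n$, then
\[
g(a,b)\le\frac{4\lambda}{\lambda-1}(2+B)\Delta+b\,\tau_B .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:slack} with $N=n$. For integers $0\le a,b<n$, let
\[
F=\Law(Y_{b+1}\mid X^a,Y^b),\qquad F'=\Law(X_{a+1}\mid X^a,Y^b),\qquad \bar R=\E[R_W\mid X^a,Y^b].
\]
Note that $F=\E[\hat Q\mid X^a,Y^b]$. Joint convexity gives $\E\KL(F\|\bar R)\le\kappa$ and $\E\KL(F'\|\bar R)\le\delta_a$. Hence $\E d_H^2(F,F')\le2\kappa+2\delta_a$. Jensen's inequality gives $\E\E_P\chi(F/P)\le\tau_B$. The quantities $\E\KL(F\|P)$ and $\E\KL(F'\|P)$ are the increments of $g$ in $b$ and in $a$. So Lemma~\ref{lem:triangle} yields
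\begin{equation}\label{eq:step}
g(a,b+1)\le g(a,b)+\lambda\big[g(a+1,b)-g(a,b)\big]+e(a),
\end{equation}
where $e(a)=\frac{2\lambda}{\lambda-1}(2+B)(\kappa+\delta_a)+\tau_B$.

Interpolate $e$ linearly. Both sides of \eqref{eq:step} are linear between consecutive integers, so \eqref{eq:step} holds for real $a\in[0,n-1]$. If $a+\lambda\le n$, convexity of $g(\cdot,b)$ turns it into
\[
g(a,b+1)\le g(a+\lambda,b)+e(a).
\]
For $a,b$ as in the statement, iteration gives $g(a,b)\le g(a+\lambda b,0)+\sum_{i=0}^{b-1}e(a+i\lambda)$. The first term is zero. Since $e$ is nondecreasing and $a+i\lambda\le n-b+i$, the sum is at most $\sum_{i<b}e(n-b+i)$. Finally use $\sum_a\delta_a\le\Delta$ and $b\kappa\le\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The divergence between the attacker's views under $\hin$ and $\hout$ is $I(X_n;X^k,Y^N)$, so the first inequality is Pinsker's. Put $n'=n-k$, $\lambda=\sqrt{n'/N}$ and $a=n-\lambda N$. Then
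\[
a-k=\sqrt{n'}\,(\sqrt{n'}-\sqrt N),\qquad \frac{\lambda}{\lambda-1}=\frac{\sqrt{n'}}{\sqrt{n'}-\sqrt N},
\]
and $a-k\ge1$ because $N\le n'-2$. By \eqref{eq:increment}, convexity and $g\ge0$, we have $I(X_n;X^k,Y^N)\le g(a,N)/(a-k)$. Apply Lemma~\ref{lem:trade}, using $a-k\ge(\sqrt{n'}-\sqrt N)^2$ for the tail term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Take $W=\theta$ and $R_W=\hat Q$, and let $\bar Q=\int Q_\theta^n\,d\pi$. Then
\[
I(\theta;X^n)\le\E\KL(\pi(\cdot\mid X^n)\|\pi)=\E\log\frac{Q_\theta^n(X^n)}{\bar Q(X^n)}=n\E\ell_W(X_1)+\KL(P^n\|\bar Q).
\]
For the second inequality, restrict the integral in $\bar Q$ to $\{\KL(P\|Q_\theta)\le\eps\}$ and apply Jensen's inequality.
\end{proof}

\section{Derivation of the threshold}\label{app:general}

We prove Theorem~\ref{thm:general}. By \eqref{eq:identity}, $n\E\ell_W(X_1)\le I(W;X^n)\le H(W)\le\log|\cW|$. By (S1), all four equal $(D+o(1))n$, and $\Delta_N=o(n)$. By (S2), $\tau_B=O(Be^{-B})$ for $B\ge1$, uniformly in $n$.

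We also need to compare expectations. By (S2) and Cauchy--Schwarz, $\E_{R_w}e^{|\ell_{w'}|}=O(1)$ for all $w,w'$. So the centered log moment generating function of $\ell_{w'}$ under $R_w$ is $O(t^2)$ for $|t|\le1/2$. Let $F$ be any distribution and $\delta=\KL(F\|R_w)$. The Donsker--Varadhan inequality with $t=\pm\min(\sqrt\delta,1/2)$ gives
\begin{equation}\label{eq:transfer}
|\E_F\ell_{w'}-\E_{R_w}\ell_{w'}|=O(\sqrt\delta+\delta).
\end{equation}

\paragraph{Part (a).}
Lemma~\ref{lem:slack} gives $\delta_k\to0$, and Pinsker's inequality gives the first claim. Up to $o(1)$ in total variation, the attacker is therefore testing $x\sim P$ against $x\sim R_W$. The Neyman--Pearson lemma gives the second claim.

\paragraph{Part (b).}
For fixed $B\geq1$, Theorem~\ref{thm:bound} gives $\limsup(\beta-\alpha)^2=O(Be^{-B})$. Let $B\to\infty$.

\paragraph{Part (c).}
Let $Z_1,\dots,Z_M$ be the attacker's $M=N+k$ records in random order. The triples $(W,\tilde W,Z_i)$ all have the same law. By \eqref{eq:joint} and data processing,
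\begin{equation}\label{eq:Z}
\E\KL\big(\Law(Z^M\mid W)\,\|\,R_W^M\big)=o(n).
\end{equation}
Divergence from a product measure is superadditive over coordinates. So $\Law(Z_1\mid W)$, like $\Law(X_1\mid W)$, has expected divergence $o(1)$ from $R_W$. By \eqref{eq:transfer}, both $\E\ell_W(Z_1)$ and $\E\KL(R_W\|P)$ tend to $D$. Since $\tilde W$ maximizes the likelihood,
\begin{equation}\label{eq:gamma}
\gamma:=\E\ell_{\tilde W}(Z_1)\ge D-o(1).
\end{equation}

We first show that fewer than $n$ of the records nearly determine $\tilde W$. Fix $\eps\in(0,1)$ and let $r=\lfloor(1-\eps)n\rfloor$. Given the random order, $Z^r$ consists of $a$ real and $b$ synthetic records with $a+b=r$. Apply Lemma~\ref{lem:trade} with $\lambda=1/(1-\eps)$ and $B$ arbitrarily large. By convexity, $\KL(\Law(Z^r)\|P^r)=o(n)$. Since $\E_Pe^{\ell_w}=1$, the Donsker--Varadhan inequality gives
\[
r\gamma\le\KL\big(\Law(\tilde W,Z^r)\,\|\,\Law(\tilde W)\otimes P^r\big)=I(\tilde W;Z^r)+o(n).
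\]
Thus $H(\tilde W\mid Z^r)\le\log|\cW|-r\gamma+o(n)\le\eps Dn+o(n)$.

It follows that $\tilde W$ cannot overfit the remaining records $Z'=(Z_{r+1},\dots,Z_M)$. Indeed,
\[
\E\KL\big(\Law(Z'\mid W,\tilde W,Z^r)\|R_W^{M-r}\big)
=\E\KL\big(\Law(Z'\mid W,Z^r)\|R_W^{M-r}\big)+I(\tilde W;Z'\mid W,Z^r).
\]
The first term on the right is $o(n)$ by \eqref{eq:Z}, and the second is at most $H(\tilde W\mid Z^r)$. By superadditivity and convexity,
\[
\E\KL\big(\Law(Z_1\mid W,\tilde W)\,\|\,R_W\big)\le\frac{\eps Dn+o(n)}{M-n}.
\]
As $M-n=\Omega(n)$ and $\eps$ is arbitrary, the left side tends to zero. Now \eqref{eq:transfer} gives
\[
\gamma=\E\E_{R_W}\ell_{\tilde W}+o(1)=D-\E\KL(R_W\|R_{\tilde W})+o(1).
\]
Comparing with \eqref{eq:gamma}, we find $\E\KL(R_W\|R_{\tilde W})\to0$. Pinsker's inequality gives $\E\E_{R_W}|e^{\ell_{\tilde W}-\ell_W}-1|\to0$. This proves the claim for $x\sim R_W$, and so under $\hin$ by part (a). It also holds under $\hout$, because $P(A)^2\le R_w(A)\E_Pe^{-\ell_w}=O(R_w(A))$ for every event $A$. \qed

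\section{Derivation for learned Bayesian networks}\label{app:bn}

We prove Theorem~\ref{thm:bn}. Here $n=\Theta(m\log m)$, and we put $D=\mu^2/2$. By (A1), every pattern of values on $q$ attributes has probability at least $c^q$.

\subsection{The possible outputs of the search}\label{app:class}

Let $\cE$ be the event that every pattern on at most $\eta+1$ attributes has pool frequency within $K_0/\sqrt m$ of its probability. For a large constant $K_0$, Hoeffding's inequality gives $\Pr[\cE^c]\le m^{-2}$. Let $\cG$ be the set of graphs in the search space whose skeleton contains that of $G_0$ and over which $P$ factorizes.

\begin{lemma}
For large $m$, we have $\hat G\in\cG$ on $\cE$.
\end{lemma}

\begin{proof}
On $\cE$, empirical entropies of up to $\eta+1$ attributes are uniformly within $o(1)$ of the true ones. For unrestricted search there is nothing to prove.

Ordered search minimizes the empirical entropy of $x_j$ given a set $S$ of at most $\eta$ predecessors. Suppose $S$ omits a parent $a$ of $j$ in $G_0$. By (A1), two patterns on $S\cup Pa_j$ differ only at $a$ and give $x_j=1$ probabilities that differ by at least $c$. One of these probabilities is at least $c/2$ away from $P(x_j=1\mid x_S)$. Pinsker's inequality gives $H(x_j\mid x_S)-H(x_j\mid x_{Pa_j})\ge c^{2\eta+2}/2$. So $S$ is not chosen, and $\hat G$ contains $G_0$.

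Chow--Liu search returns a forest of maximum total empirical mutual information. Let $a\to j$ be an edge of $G_0$. The bound above with $S=\emptyset$ shows $I(x_a;x_j)\ge c^4/2$. Consider the cut that separates $j$ and its descendants from the other nodes. Any other pair across it forms a Markov chain $x_{a'}-x_a-x_j-x_{j'}$ with $a'\ne a$ or $j'\ne j$. A channel between distinct attributes has all entries at least $c^2$, so it is a mixture that puts weight $2c^2$ on pure noise. Hence $I(x_{a'};x_{j'})\le(1-2c^2)I(x_a;x_j)$. Thus $\{a,j\}$ has positive weight and is strictly heaviest across the cut, so every maximum forest contains it. Finally, $P$ is Markov with respect to the resulting larger forest. It therefore factorizes over each orientation of that forest with in-degree at most one.
\end{proof}

For $G\in\cG$ write $P=\langle G,\theta_G\rangle$. The entries of $\theta_G$ lie in $[c^{\eta+1},1-c^{\eta+1}]$. On $\cE$ we have $\|\hat\theta-\theta_{\hat G}\|_\infty\le K_1/\sqrt m$ for a constant $K_1$. Outside $\cE$, we replace the learner's output by $\langle G_0,\theta_0\rangle$. This changes all powers and errors by at most $m^{-2}$, which is harmless because the limiting curves are continuous.

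Let $\cW$ consist of all pairs $w=(G,\vartheta)$ such that $G\in\cG$, the entries of $\vartheta$ are multiples of $n^{-1/2}$, and $\|\vartheta-\theta_G\|_\infty\le2K_1/\sqrt m$. Put $R_w=\langle G,\vartheta\rangle$. Let $W\in\cW$ be the learner's output with rounded parameters. The retraining attack maximizes over $\cW$. For ordered search it can do so node by node, in polynomial time.

To specify $G\in\cG$, first orient the edges of $G_0$. This leaves $s$ free parent slots, each with at most $m$ possible contents, counting the empty one. Each parameter has $O(\sqrt{\log m})$ possible values. So
\begin{equation}\label{eq:count}
\log|\cW|\le s\log m+O(m\log\log m)=(D+o(1))n .
\end{equation}
Rounding costs $O(1/n)$ in divergence per node, so $\kappa=O(m/n)\to0$.

Let $Q$ be some $R_w$ or a value of $\hat Q$, with graph $G$. Then
\begin{equation}\label{eq:mart}
\frac{Q(x)}{P(x)}=\prod_j(1+u_j),\qquad u_j=\frac{Q(x_j\mid x_{Pa_j})}{P(x_j\mid x_{Pa_j})}-1=O(m^{-1/2}),
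\end{equation}
with parents taken in $G$. In a topological order of $G$, the $u_j$ are martingale differences under $P$. Hence $\E_P[(1+u_j)^{\pm2}\mid\text{past}]\le1+O(1/m)$, which proves (S2).

\subsection{The training gain}

\begin{lemma}\label{lem:gain}
$n\E\ell_W(X_1)\ge(1-o(1))s\log m$. So the learner is saturating at rate $D$.
\end{lemma}

\begin{proof}
We build a competitor inside the search space. Fix a topological order of $G_0$, using the given one for ordered search. Among the first $\lceil m/\log m\rceil$ nodes, greedily choose a set $U$ with pairwise distances at least $\sqrt{\log m}$. Balls of this radius have $m^{o(1)}$ nodes, so $|U|=m^{1-o(1)}$.

Take a later node $j$ with $s_j=\eta-|Pa_j|\ge1$ free slots, where parents are taken in $G_0$. Write $p_a=P(x_a=1)$ and $q_j=P(x_j=1\mid x_{Pa_j})$. For each of the $m^{s_j-o(1)}$ sets $S\subseteq U$ of size $s_j$, put
\[
\xi_S(x)=\frac{x_j-q_j}{\sqrt{q_j(1-q_j)}}\prod_{a\in S}\frac{x_a-p_a}{\sqrt{p_a(1-p_a)}}.
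\]
The first factor has conditional mean $0$ and variance $1$ given the earlier attributes. By repeated use of (A3), any $2\eta$ attributes in $U$ are within $o(1)$ of being independent. So the $\xi_S$ are bounded and centered, and $\E_P\xi_S\xi_{S'}=\mathbf 1\{S=S'\}+o(1)$ uniformly.

Let $(\Gamma_S)$ be a centered Gaussian vector with this covariance. The Sudakov--Fernique comparison with independent Gaussians gives $\E\max_S\Gamma_S\ge(1-o(1))\sqrt{2s_j\log m}$. The function $b^{-1}\log\sum_Se^{by_S}$, with $b=\log m$, is within $\eta$ of $\max_Sy_S$. Its third derivative in a direction $v$ is at most $8b^2\|v\|_\infty^3$ in absolute value. Evaluate it at $(n^{-1/2}\sum_i\xi_S(X_i))_S$ and replace the $n$ summands by Gaussian ones, one at a time. The expectation changes by $O(n^{-1/2}\log^{7/2}m)$ in total. Therefore
\[
\E\max_S\sum_i\xi_S(X_i)\ge(1-o(1))\sqrt{2ns_j\log m}.
\]
Hoeffding's inequality also gives $\E\max_S\sum_i\xi_S(X_i)^2\le(1+o(1))n$.

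Put $t=\sqrt{2s_j\log m/n}$. Then $P(x_j\mid x_{Pa_j})(1+t\xi_S(x))$ is a valid conditional law for $x_j$ with parents $Pa_j\cup S$. Since $nt^3\to0$, Taylor expansion gives
\[
\E\max_S\sum_i\log(1+t\xi_S(X_i))\ge(2-o(1))s_j\log m-(1+o(1))s_j\log m .
\]
Choosing the best $S$ at each such node gives a network in the search space. These nodes hold $(1-o(1))s$ free slots, so the network gains at least $(1-o(1))s\log m$ over $P$ in expectation. On $\cE$, the maximum likelihood network gains at least as much. Rounding it loses only $O(m)$, because the gradient vanishes at $\hat\theta$ and each parameter has curvature $O(n)$. The gains of the competitor and of $R_W$ are always $O(n\sqrt m)$ in absolute value, so $\cE^c$ contributes $o(1)$.
\end{proof}

Fix $\eps\in(0,1/2)$, and call a node \emph{heavy} if it has more than $m^\eps$ children in $\hat G$.

\begin{lemma}\label{lem:heavy}
The expected number of edges leaving heavy nodes is $o(m)$.
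\end{lemma}

\begin{proof}
There are at most $\eta m^{1-\eps}$ heavy nodes, so they meet $o(m)$ edges of $G_0$. Fix $\eps'>0$. Let $p$ be the probability that at least $\eps'm$ free slots hold heavy nodes. The heavy set and these slots can be named in $2^{O(m)}$ ways, and each of these slots then has at most $\eta m^{1-\eps}$ possible contents. Repeating the count \eqref{eq:count} gives
\[
H(W)\le s\log m-p\,\eps\eps'm\log m+O(m\log\log m).
\]
But $H(W)\ge(1-o(1))s\log m$ by Lemma~\ref{lem:gain} and \eqref{eq:identity}. So $p\to0$.
\end{proof}

\subsection{Distribution of the log-likelihood ratio}

\begin{lemma}\label{lem:clt}
The law of $\ell_W(x)$ tends to $\mathcal N(-\mu^2/2,\mu^2)$ if $x\sim P$, and to $\mathcal N(\mu^2/2,\mu^2)$ if $x\sim R_W$.
\end{lemma}

\begin{proof}
Let $A=n^{-1}\sum_i\ell_W(X_i)$. Markov's inequality and a union bound give $\Pr[nA>\log|\cW|+y]\le e^{-y}$. So $\E(A-D)_+\to0$. Since $\E A\to D$, we have $\E|A-D|\to0$. By exchangeability, $\E[A\mid W]=\E[\ell_W(X_1)\mid W]$. Then \eqref{eq:transfer} and Lemma~\ref{lem:slack} show that $\KL(R_W\|P)\to D$ in probability.

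Use \eqref{eq:mart} with $Q=R_W$, and let $V(x)=\sum_j\E_P[u_j^2\mid\text{past}]$. The $j$th term is $O(1/m)$ and depends only on the parents of $j$ in $\hat G$. Let $d^*$ be the largest out-degree of $\hat G$. For each $j$, only $O(d^{r+1}d^*)$ nodes have a parent within $G_0$-distance $r$ of a parent of $j$. By (A3),
\[
\Var_PV=O\big(\psi(r)+d^{r+1}d^*/m\big)\quad\text{for every }r.
\]
Lemma~\ref{lem:heavy} gives $d^*/m\to0$ in probability, so $\Var_PV\to0$ in probability. By (S2) and Cauchy--Schwarz, $\E_{R_W}V-\E_PV\to0$ as well. The chain rule gives $\KL(R_W\|P)=\frac12\E_{R_W}V+O(m^{-1/2})$. Hence $V(x)\to2D=\mu^2$ in probability for $x\sim P$.

Now $\ell_W=\sum_ju_j-\frac12\sum_ju_j^2+O(m^{-1/2})$, and $\E_P(\sum_ju_j^2-V)^2=O(1/m)$. A martingale whose increments tend uniformly to zero, and whose conditional variance tends in probability to $\mu^2$, converges in law to $\mathcal N(0,\mu^2)$ \cite[Corollary 3.1]{hall}. This proves the first claim. The density $e^{\ell_W}$ is bounded in $L^2(P)$, so the limit under $R_W$ is the first limit tilted by $e^y$.
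\end{proof}

\subsection{Exact parameters reveal nothing more}

Let $\mathcal A$ be the collection of nonempty subsets of the sets $\{j\}\cup Pa_j$ in $\hat G$. For $A\in\mathcal A$, let $T_A$ count the pool records whose attributes in $A$ all equal $1$. Put $T=(T_A)$ on $\cE$, and let $T$ be a dummy symbol otherwise. The pair $(W,T)$ determines the exact model and, on $\cE$, its count tables.

\begin{lemma}\label{lem:digits}
$\E\KL(\Law(X_n\mid W,T,X^k)\,\|\,R_W)\to0$.
\end{lemma}

\begin{proof}
On $\cE$, each $T_A$ lies in a fixed interval of length $O(n/\sqrt m)$. Since $|\mathcal A|=O(m)$,
\begin{equation}\label{eq:upperH}
H(W,T)\le Dn+\tfrac12\E|\mathcal A|\log m+o(n).
\end{equation}
Let $h=\lfloor(n+k)/2\rfloor$. We bound $H(W,T\mid X^h)$ from below.

Among the last $n-h$ records, take $r=\lceil m^{1-2\eps}\rceil$ disjoint blocks of size $\lceil m^{2\eps}\rceil$. Let $\mathcal F$ be the event that every list of at most $2^{\eta+2}m^\eps$ distinct multilinear monomials of degree at most $\eta$ is linearly independent on every block. A nonzero multilinear polynomial of degree at most $\eta$ is nonzero with $P$-probability at least $c^\eta$. This follows by induction on the degree, isolating its last variable in a topological order of $G_0$. So each record raises a deficient rank with probability at least $c^\eta$. One list thus fails on one block with probability $e^{-\Omega(m^{2\eps})}$. There are $e^{O(m^\eps\log m)}$ lists, so $\Pr[\mathcal F^c]\le m^{-2}$ for large $m$.

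Fix $w=(G,\vartheta)$. Draw the last $n-h$ records from $R_w$, one attribute at a time in a topological order of $G$. Let $j$ be a node that is not heavy in $G$. The number $q$ of sets $A\in\mathcal A$ whose last element is $j$ is at most $2^{\eta+2}m^\eps$. Their counts over these records form the vector $\sum_iX_{ij}v_i$, where $v_i=(\prod_{l\in A\setminus\{j\}}X_{il})_A\in\mathbb Z^q$ depends only on earlier attributes. Given those attributes, the bits $X_{ij}$ are independent, with means bounded away from $0$ and $1$. Let $\varphi_i$ be their characteristic functions, scaled to have period $1$.

Suppose each block contains a basis $\mathcal B$ of $\mathbb R^q$ among its vectors $v_i$. This condition depends only on earlier attributes and holds on $\mathcal F$. By Fourier inversion and H\"older's inequality, each value of $\sum_iX_{ij}v_i$ has conditional probability at most
\[
\prod_{\mathcal B}\Big(\int_{[0,1]^q}\prod_{i\in\mathcal B}|\varphi_i(\langle\omega,v_i\rangle)|^r\,d\omega\Big)^{1/r}
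=\prod_{\mathcal B}\prod_{i\in\mathcal B}\Big(\int_0^1|\varphi_i|^r\Big)^{1/r}\le\Big(\frac{K}{\sqrt r}\Big)^q
\]
for a constant $K$. The equality holds because a nonsingular integer matrix preserves the uniform measure on the torus.

Multiply these bounds over the nodes that are not heavy, and let $q^*$ be the sum of their values of $q$. The sum $\sum_{i>h}\ell_w(X_i)$ is determined by $w$, $T$ and $X^h$. Changing measure from $R_w$ back to $P$ gives, for every value $\mathbf t$ of the counts,
\[
\Pr[W=w,\ T=\mathbf t,\ \cE\cap\mathcal F\mid X^h]\le e^{-\sum_{i>h}\ell_w(X_i)}(K/\sqrt r)^{q^*}.
\]
By Lemma~\ref{lem:heavy}, $\E q^*\ge\E|\mathcal A|-o(m)$ at $w=W$. The indicator of $\cE\cap\mathcal F$ has entropy at most $\log2$, and the event fails with probability at most $2m^{-2}$. Taking logarithms and expectations,
\[
H(W,T\mid X^h)\ge(n-h)D+(\tfrac12-\eps)\E|\mathcal A|\log m-o(n).
\]
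Since $\eps$ is arbitrary, \eqref{eq:upperH} gives $I(X^h;W,T)\le hD+o(n)$. As in \eqref{eq:identity}, this means $\E\KL(\Law(X^h\mid W,T)\|R_W^h)=o(n)$. The terms of its chain rule expansion are nondecreasing, as in Lemma~\ref{lem:slack}. The term that conditions on $X^k$ is therefore at most $o(n)/(h-k)=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bn}]
By Lemma~\ref{lem:digits} and Pinsker's inequality, an attacker who sees $(W,T,X^k)$ is, up to $o(1)$ in total variation, testing $x\sim P$ against $x\sim R_W$. The optimal test thresholds $\ell_W(x)$. By Lemma~\ref{lem:clt}, its power at error $\alpha$ tends to $\Phi(\mu-z_\alpha)$. This proves (a). Part (b) is Theorem~\ref{thm:general}(b). In (c), the upper bound follows from (a), since $Y^N$ can be simulated from the model. For the lower bound, keep at most $2n$ synthetic records and apply Theorem~\ref{thm:general}(c).
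\end{proof}

\section{Derivation of the transition window}\label{app:window}

We prove Theorem~\ref{thm:window}. Write attribute values as $\pm1$. Put $L=\log m$ and $t=\sqrt{2L/n}$, and let $N_u$ be the release size in the theorem. Then
\[
mt^2\to\mu^2,\qquad nt^3\to0,\qquad t\sqrt{N_u}=\sqrt{2L}+u+o(1).
\]
Call node $j$ \emph{typical} if $j\ge m/L$. Estimates for typical nodes are uniform in $j$.

\paragraph{A coarser description.}
Let $\bar x_j$ and $r_{aj}$ be the pool means of $x_j$ and $x_ax_j$. For $j\ge2$, let $a_j$ be the chosen parent and $\sigma_j$ the sign of $r_{a_jj}$. A node can be left without a parent only if every parent gives the same fit, and then we assign it any one. In this appendix,
\[
W=(a_j,\sigma_j)_{j\ge2},\qquad R_W(x)=P(x)\prod_{j\ge2}(1+t\sigma_jx_jx_{a_j}).
\]
Outside $\cE$ we give $W$ a fixed value and put $\hat Q=R_W$. On $\cE$, all $\bar x_j$ and $r_{aj}$ are $O(t)$, and the empirical mutual information of $x_a$ and $x_j$ is $r_{aj}^2/2+O(t^3)$. So on $\cE$, $\nu_j=\sqrt n\,\sigma_jr_{a_jj}$ equals $\max_{a<j}\sqrt n\,|r_{aj}|$ up to $o(1)$.

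For fixed $j$, the $r_{aj}$ are independent means of $n$ fair signs. Hoeffding's inequality gives $\Pr[\nu_j^2>2L+y]\le2e^{-y/2}$. By the Gaussian approximation of moderate binomial tails, each $\sqrt n\,|r_{aj}|$ exceeds $\sqrt{2L}-\eps$ with probability at least $e^{\eps\sqrt L}/m$, for fixed $\eps>0$ and large $m$. Hence $\E\nu_j^2\le2L+O(1)$ for all $j$, and $\E|\nu_j-\sqrt{2L}|\to0$ for typical $j$. By \eqref{eq:identity},
\begin{equation}\label{eq:HW}
H(W)\ge n\E\ell_W(X_1)=\sum_{j\ge2}\big(\sqrt{2L}\,\E\nu_j-L+o(1)\big)=mL+o(m\sqrt L).
\end{equation}

Under $\hat Q$, the mean of $y_j$ given the earlier attributes is $b_j+\rho_jy_{a_j}$, with $b_j,\rho_j=O(t)$ and $\rho_1=0$. On $\cE$, $b_j=\bar x_j+O(t^2)$ and $\rho_j=r_{a_jj}+O(t^2)$. Conditioning on earlier attributes shows that every nonempty product of distinct attributes has mean $O(t)$ under $\hat Q$. Consequently, for $a<j$,
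\begin{equation}\label{eq:moments}
\E_{\hat Q}[y_jy_a]=\rho_j\mathbf 1\{a=a_j\}+O(t^2).
\end{equation}
It also follows that
\begin{equation}\label{eq:Dhat}
\hat D:=\E\KL(\hat Q\|P)=\tfrac12\sum_j\E(b_j^2+\rho_j^2)+O(mt^3)\le\frac{mL+O(m)}{n}.
\end{equation}
Node $j\ge2$ contributes $O(\E[b_j^2+(\rho_j-t\sigma_j)^2])$ to $\kappa$. This is $o(t^2)$ for typical $j$, and every node contributes $O(t^2)$, so $\kappa\to0$. Since $H(W)\le m\log(2m)$, we get $\Delta=o(n)$. By Lemma~\ref{lem:slack} and $\kappa\to0$, the laws of $X_n$ and of $Y_{N+1}$ given $(W,Y^N)$ are both within $o(1)$ of $R_W$ in expected total variation. We may therefore replace the member by $Y_{N+1}$.

\paragraph{Scores of candidate edges.}
Let $N=N_u$. For $a<j$ and $\sigma=\pm1$, define $\zeta_j(a,\sigma)=\sigma N^{-1/2}\sum_{i\le N}Y_{ij}Y_{ia}$. Given $(W,\hat Q)$, each score is $1$-sub-Gaussian about its mean. By \eqref{eq:moments}, every wrong candidate has mean at most $O(L/\sqrt n)$. Let $\zeta_j^*$ be the score of the correct candidate $(a_j,\sigma_j)$. For typical $j$, the variable $\zeta_j^*-\sqrt{2L}$ is uniformly integrable, and by the central limit theorem it tends in law to $u+\Gamma$ with $\Gamma$ standard normal. Two distinct edge products have covariance $O(t)$. So the correct scores of two typical nodes are asymptotically independent.

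\paragraph{An attack.}
At each node, keep the best candidate if its score exceeds $\sqrt{2L}+L^{-1/4}$. A wrong candidate is kept with probability at most $2e^{-L^{1/4}}$. By Chebyshev's and Markov's inequalities, the attack keeps $(\Phi(u)+o(1))m$ correct candidates and $o(m)$ wrong ones, in probability. Let $\tilde R(x)=P(x)\prod(1+t\sigma x_jx_a)$, with the product over kept candidates.

By \eqref{eq:moments}, a correct candidate at a typical node adds $t^2/2$ to $\E_{\hat Q}\log(\tilde R/P)$, up to an error $o(t^2)$ in $L^1$. Any other kept candidate adds $O(t^2)$. Define $J(b)=\E\KL(\Law(Y_{b+1}\mid Y^b)\|P)$, and $J(b)=0$ for $b<0$. Then
\begin{equation}\label{eq:J}
J(N_u)=\frac{\mu^2}{2}\Phi(u)+o(1)+\E\KL\big(\Law(Y_{N+1}\mid Y^N)\,\|\,\tilde R\big).
\end{equation}
It remains to show that the last term vanishes.

\paragraph{Optimality.}
Bound the conditional entropy of $(a_j,\sigma_j)$ by the log loss of the guess proportional to $e^{\sqrt{2L}\,\zeta_j}$. Let $\Xi$ be the sum of $e^{\sqrt{2L}\,\zeta_j-2L}$ over the wrong candidates, so that $\E\Xi=O(1)$. Then
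\[
H(a_j,\sigma_j\mid Y^N)\le\E\log\big(1+\Xi\,e^{\sqrt{2L}(\sqrt{2L}-\zeta_j^*)}\big)\le\sqrt{2L}\,\E(\sqrt{2L}-\zeta_j^*)_++O(1).
\]
The nodes that are not typical have total entropy $O(m)$. So $H(W\mid Y^N)\le m\sqrt{2L}\,(\E(-u-\Gamma)_++o(1))$.

Convexity gives $I(W;Y_{b+1}\mid Y^b)\le\hat D-J(b)$. Sum over $b<N$ and use \eqref{eq:HW} and \eqref{eq:Dhat}:
\[
\sum_{b<N}J(b)\le N\hat D-H(W)+H(W\mid Y^N)\le m\sqrt{2L}\,\big(u+\E(-u-\Gamma)_++o(1)\big).
\]
Here $u+\E(-u-\Gamma)_+=\E(u+\Gamma)_+=\int_{-\infty}^u\Phi$. Dividing by $n\sqrt{2/L}$ gives, for every $u$,
\[
\limsup\int_{-\infty}^uJ(N_v)\,dv\le\frac{\mu^2}{2}\int_{-\infty}^u\Phi(v)\,dv .
\]
Fatou's lemma and \eqref{eq:J} give the matching lower bound, so these integrals converge. The function $J$ is nondecreasing, by exchangeability and convexity. Hence for every $\eps>0$,
\[
\limsup J(N_u)\le\lim\frac1\eps\int_u^{u+\eps}J(N_v)\,dv=\frac{\mu^2}{2\eps}\int_u^{u+\eps}\Phi(v)\,dv .
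\]
Letting $\eps\to0$ shows that the last term of \eqref{eq:J} tends to zero.

Up to $o(1)$ in total variation, the attacker is thus testing $x\sim P$ against $x\sim\tilde R$. The kept edges form a forest. Their signed products $\sigma x_jx_a$ are independent signs, with mean $0$ under $P$ and mean $t$ under $\tilde R$. So $\log(\tilde R/P)$ tends in law to $\mathcal N(\mp v/2,v)$ under the two hypotheses, where $v=\mu^2\Phi(u)$. The Neyman--Pearson lemma gives $z_\alpha+z_{1-\beta}\to\sqrt v$. \qed

\end{document}
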